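# Exact Second Order Rates over a Fading Channel with CSIT and CSIR under Energy Concentration Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an i.i.d. block fading additive white Gaussian noise (AWGN) channel whose gain has finite second moment and is known at both ends. The long term power constraint is imposed together with constraints, such as variance or tail bounds, that keep the excess energy of a length $n$ codeword at the scale $\sqrt n$. For every fixed error probability $\epsilon$, we determine the $\sqrt n$ term in the logarithm of the maximal codebook size, both without output feedback (for nonconstant fading) and with it. Its coefficient is given by a scalar coupling problem and is the same for causal and non-causal channel knowledge. Let $V_N$ and $V_F$ be the noise and fading parts of the dispersion, which is defined by letting $n\to\infty$ and then $\epsilon\to0$. Without feedback, a sub-Gaussian bound with parameter $s$ on the normalized energy gives dispersion $V_N+((\sqrt{V_F}-s)^+)^2$. Every positive variance allowance gives $V_N$, which does not depend on the coherence time, and with feedback it gives zero. Under a variance constraint with feedback, the coefficient has a closed form that also covers the unfaded channel.

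## I. Introduction

A transmitter with a deadline has to plan for the fading that one codeword will actually meet. With channel state information at the transmitter and the receiver (CSIT and CSIR), water filling achieves capacity [3]. However, it spends the most energy on the codewords that meet the best channel, and these need it least. At finite blocklength [4], [5], the rate therefore depends on how much the energy may vary between codewords and on how that freedom is used.

Deekshith and Sharma [1] bounded the maximal coding rate of this channel under a short term (**ST**) and a long term (**LT**) power constraint. Both of their **LT** bounds have a dispersion that grows with the coherence time. The upper bound rests on a sub-Gaussian tail estimate for the codeword energy, attributed to McDiarmid's inequality. A bounded function of the fading vector need not have small differences, so **LT** does not imply this estimate. Still, it is reasonable to require that a transmitter's energy use be predictable. We ask how far the bounds of [1] can be improved when such concentration is imposed as a constraint.

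Several earlier works are related. The dispersion without CSIT is found in [6], and discrete channels with state at both ends are treated in [7]. The sequel [2] to [1] allows general gains, and states that water filling is second order optimal among a class of power allocation functions of the current gain. An expected power constraint alone destroys the strong converse of the AWGN channel [8, Thm. 77], [9], also with feedback [14]. The closest works are those of Mahmood and Wagner. They introduced mean and variance cost constraints and showed, for discrete channels, that feedback then improves the second order rate [10], [11]. They found that rate for the AWGN channel without fading or feedback [12], and extended the result to finitely many moment type constraints [13]. To our knowledge, under such constraints the optimal rate was not known with fading and CSIT, nor for any Gaussian channel with feedback.

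We obtain matching bounds in both cases. The transmitter can observe one Gaussian part of the information density, and it can couple its total energy to that part in any way it likes. A single power correction near the end of the codeword does this causally, and no code does better. We then evaluate the resulting dispersion and solve the variance constrained problem.

The form of our constraints comes from [13]. The lower bound uses a change of measure in the random coding argument, as in [17]. The upper bound uses several auxiliary output laws, as in [5], and handles feedback through moment generating functions, as in [15]. The optimal rule with feedback is an analogue, at the scale $\sqrt n$, of truncated channel inversion [3], [16].

Section II fixes the model. Sections III and IV give the lower and upper bounds. Section V evaluates them, Section VI has examples and Section VII concludes. The proofs of the theorems are in the appendices.

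## II. Model and Notation

A codeword spans $B$ blocks of $n_c$ real channel uses. Here $n_c$ is fixed and $n=Bn_c\to\infty$. In block $b$,
$$Y_b=H_bX_b+Z_b\in\mathbb R^{n_c}.$$
The noise samples are i.i.d. $\mathcal N(0,1)$. The gains are i.i.d. copies of $H\ge0$, independent of the noise, with $0<\mathbb E[H^2]<\infty$. This includes the finite valued gains of [1] and Rayleigh fading.

As in [1], let $C(x)=\frac12\log(1+x)$, $\mathcal L(x)=x/(1+x)$ and $V(x)=\frac12[1-(1+x)^{-2}]$. For $\bar P>0$, water filling is $\mathcal P_{\rm WF}(h)=(\lambda-h^{-2})^+$, where $\mathbb E[\mathcal P_{\rm WF}(H)]=\bar P$. With $G=H^2\mathcal P_{\rm WF}(H)$, the capacity is $\mathbf C=\mathbb E[C(G)]$. Put $\psi=C-\mathcal L/2$ and
$$V_N=\mathbb E[V(G)],\qquad V_F=n_c\,\mathbb V[\psi(G)],$$
where $\mathbb V$ denotes variance. We have $V_N>0$. Since $\psi$ is strictly increasing, $V_F>0$ exactly when $H$ is nonconstant.

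For block $b$, write $p_b=\mathcal P_{\rm WF}(H_b)$, $G_b=H_b^2p_b$ and
$$F_b=n_c\big(\psi(G_b)-\mathbb E[\psi(G)]\big),\qquad N_b=\frac{H_b\langle X_b,Z_b\rangle}{1+G_b}-\frac{\mathcal L(G_b)}2\big(\|Z_b\|^2-n_c\big).$$
Let $\imath_b$ be the log likelihood ratio of $\mathcal N(H_bX_b,I)$ to $\mathcal N(0,(1+G_b)I)$ at $Y_b$. Expanding $\|Y_b\|^2$ and using $\mathcal L(G_b)=p_b/\lambda$ gives
$$\imath_b=n_c\Big(\mathbf C-\frac{\bar P}{2\lambda}\Big)+F_b+N_b+\frac{H_b^2\|X_b\|^2}{2(1+G_b)}.\tag{1}$$
Since $H_b^2/(1+G_b)=\min(H_b^2,1/\lambda)$, the last term is at most $\|X_b\|^2/2\lambda$. Equality holds if $p_b>0$ or $X_b=0$.

Logarithms are natural. The standard normal cdf is $\Phi$, and $\bar\Phi=1-\Phi$. The symbols $O_P$ and $o_P$ denote orders in probability.

## III. Maximal Coding Rate: Lower Bound

The message $S$ is uniform on $\{1,\dots,M\}$. The inputs in block $b$ are deterministic functions of $S$ and $H_1,\dots,H_b$. With *feedback*, each input symbol may also depend on all earlier output symbols. The decoder sees all outputs $\mathbf Y$ and all gains $\mathbf H$. The normalized excess energy is
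$$U_n=\frac{\sum_b\|X_b\|^2-n\bar P}{2\lambda\sqrt n}.$$

Fix a family, possibly infinite, of pairs $(f,\Gamma)$ with $\Gamma\ge0$. Each $f:\mathbb R\to[0,\infty)$ vanishes at $0$, is nonincreasing on $(-\infty,0]$ and is nondecreasing on $[0,\infty)$. An integrable variable $U$, or its law, is *admissible* if
$$\mathbb E[U]\le0\quad\text{and}\quad\mathbb E[f(U)]\le\Gamma\ \text{ for every pair }(f,\Gamma).\tag{2}$$
The first condition is **LT**. We assume that the family enforces concentration, in the sense that
$$\sup\{\mathbb E[U^+]:U\text{ admissible}\}<\infty.\tag{3}$$
The main examples are the following.

- **ST**: $\mathbb E[U^+]\le0$.
- **MV**$(v)$: $\mathbb E[U^2]\le v$, where $v>0$.
- **SG**$(s)$: $\mathbb P[U>x]\le e^{-x^2/2s^2}$ for all $x>0$, where $0<s<\infty$. This is the form of the estimate used in [1, App. D].

Let $M^*$ be the largest size of a code whose average error probability is at most $\epsilon\in(0,1)$ and for which the law of $U_n$ given each message is admissible.

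We split the variance of the information density into a part $V_1$ that the transmitter can observe and a part $V_2$ that it cannot:
$$(V_1,V_2)=\begin{cases}(V_F,\;V_N)&\text{without feedback},\\(V_F+V_N,\;0)&\text{with feedback}.\end{cases}$$
**We assume (3) and $V_1>0$ throughout.** Thus $H$ must be nonconstant if there is no feedback. Define
$$e(r)=\inf\mathbb P[\Theta_1+\Theta_2+U<r],\qquad r^*(\epsilon)=\sup\{r:e(r)\le\epsilon\}.\tag{4}$$
The infimum is over all joint laws in which $\Theta_j\sim\mathcal N(0,V_j)$, $U$ is admissible and $\Theta_2$ is independent of $(\Theta_1,U)$. The choice $U=0$ and (3) show that $r^*(\epsilon)$ is finite. If one sets $V_1=0$, then $e(r)$ becomes the expression in [13].

**Theorem 1.** *With causal CSIT, with or without feedback, and for every $\epsilon\in(0,1)$,*
$$\log M^*\ge n\mathbf C+\sqrt n\,r^*(\epsilon)+o(\sqrt n).$$

The proof is in Appendix A.

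**Corollary 1.** *Let $H$ be nonconstant and impose only **LT**, without feedback. Then $(\log M^*-n\mathbf C)/\sqrt n\to\infty$. In particular, Theorem 4 of [1] does not hold as stated.*

*Proof.* Fix $x>0$. Let $U$ be independent of $(\Theta_1,\Theta_2)$, equal to $x$ with probability $1-\epsilon/2$ and to $-x(2/\epsilon-1)$ otherwise. It is admissible for **MV**$(v)$ with $v=\mathbb E[U^2]$, and shows that $r^*(\epsilon)\ge x+\sqrt{V_1+V_2}\,\Phi^{-1}(\epsilon/2)$. The codes of Theorem 1 satisfy **LT**, and $x$ is arbitrary. ∎

The idea of sacrificing a fraction of the transmissions is that of [8], [9]. Here the fading selects them, so the constraint holds for each message.

## IV. Maximal Coding Rate: Upper Bound

The lower bound is tight, even for a better informed and less constrained transmitter.

**Theorem 2.** *With or without feedback, and for every $\epsilon\in(0,1)$,*
$$\log M^*\le n\mathbf C+\sqrt n\,r^*(\epsilon)+o(\sqrt n).$$
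*This remains true if CSIT is non-causal and (2) is required only on average over the messages.*

The proof is in Appendix B. Under **ST** the best choice in (4) is $U=0$, which gives $r^*=\sqrt{V_F+V_N}\,\Phi^{-1}(\epsilon)$. The next section measures the gain from allowing the energy to fluctuate.

## V. Dispersion and Optimal Power Control

Put $\ell=\sqrt{2\log(1/\epsilon)}$. By Theorems 1 and 2, the dispersion in the sense of [4] is $\mathbf V=\lim_{\epsilon\to0}r^*(\epsilon)^2/\ell^2$. It depends only on the Gaussian scale of the permitted upper tail.

**Theorem 3.** *Suppose that the family is **SG**$(s)$, or that it is a single pair $(f,\Gamma)$ with $\Gamma>0$, $f$ continuous and*
$$\liminf_{u\to\infty}\frac{f(u)}u>0,\qquad\lim_{u\to\infty}\frac{\log f(u)}{u^2}=\frac1{2s^2},\quad s\in[0,\infty].$$
*Then $r^*(\epsilon)/\ell\to-\sqrt{\mathbf V}$ as $\epsilon\to0$, where*
$$\mathbf V=V_2+\big((\sqrt{V_1}-s)^+\big)^2 .$$

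The proof is in Appendix C. For **MV**$(v)$ we have $s=\infty$, so the dispersions are as follows.

| Constraint | Without feedback | With feedback |
|---|---|---|
| **ST** | $V_N+V_F$ | $V_N+V_F$ |
| **SG**$(s)$ | $V_N+((\sqrt{V_F}-s)^+)^2$ | $((\sqrt{V_N+V_F}-s)^+)^2$ |
| **MV**$(v)$, any $v>0$ | $V_N$ | $0$ |

The coherence time enters only through $V_F$, and any positive variance allowance removes it. The next result solves the variance constrained problem at fixed $\epsilon$. It also describes the transition between the first and last rows.

**Theorem 4.** *Let the family be **MV**$(v)$.*

*(a) With feedback, put $q=\sqrt{V_1}\,\Phi^{-1}(\epsilon)$ and $D_a=(a-\Theta_1)\mathbf 1\{q\le\Theta_1\le a\}$. There is a unique $a>q$ with $\mathbb V[D_a]=v$, and*
$$r^*(\epsilon)=a-\mathbb E[D_a].$$
*The choice $U=D_a-\mathbb E[D_a]$ is optimal.*

*(b) Without feedback,*
$$e(r)=\max_{\beta>0,\,c\ge0}\left\{\mathbb E\Big[\min_y\Big\{\Phi\Big(\frac{r+c-\Theta_1-y}{\sqrt{V_N}}\Big)+\beta y^2\Big\}\Big]-\beta(v+c^2)\right\}.$$
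*An optimal $U$ exists, and for maximizing $(\beta,c)$ the value $U+c$ is almost surely a minimizing $y$.*

*(c) With or without feedback, let $v=\epsilon^\alpha$ with $\alpha>0$ fixed, and put $\gamma=\min\{\alpha,V_1/(V_1+V_2)\}$. Then*
$$\lim_{\epsilon\to0}\frac{r^*(\epsilon)}\ell=-\sqrt{\gamma V_1}-\sqrt{(1-\gamma)V_2}.$$

The proof is in Appendix D. The rule in (a) takes a fixed amount of energy from every transmission. It uses the savings to make up the information deficit exactly, unless the deficit is too large.

## VI. Numerical Examples

The figures below are asymptotic coefficients of $\sqrt n$. For $z\ge0$, take $D=(-\Theta_1-z\sqrt{V_1})^+$ and $U=D-\mathbb E[D]$. Under **MV**$(v)$ with $v\ge\mathbb V[D]$, this gives
$$r^*(\epsilon)\ge\sqrt{V_2}\,\Phi^{-1}(\epsilon)-z\sqrt{V_1}-\mathbb E[D].\tag{5}$$

Let $H^2$ be $1/4$ or $4$ with equal probability. Take $\bar P=3/2$, $n_c=50$, $\epsilon=10^{-6}$ and no feedback. Then $\lambda=13/4$, $V_N\approx0.2485$ and $V_F\approx8.424$. The water filling scheme of [1, Thm. 2] itself has $\mathbb V[U_n]\ge n_c\mathbb V[\mathcal L(G)]/4>2.66$.

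| Scheme | Coefficient of $\sqrt n$ |
|---|---|
| Lower bound of [1, Thm. 2] | $\approx-21.74$ |
| Optimum under **ST** | $\approx-14.00$ |
| Optimum under **MV**$(0.0266)$, by (5) with $z=2.25$ | $\ge-8.92$ |
| Optimum under **MV**$(2.66)$, by (5) with $z=0.1$ | $\ge-3.68$ |

With no more energy variance than water filling already has, the back-off from capacity falls by a factor of at least $5.9$.

Next take the AWGN channel $H\equiv1$ with feedback. Allow the energy variance of an i.i.d. Gaussian codeword, which is $v=V(\bar P)\bar P/(\bar P+2)$. For $z=0$ we have $\mathbb V[D]=(\frac12-\frac1{2\pi})V(\bar P)$. Hence, for $\bar P\ge1.04$, (5) gives $r^*(\epsilon)\ge-0.4\sqrt{V(\bar P)}$ for *every* $\epsilon$. Under **ST** the coefficient at $\epsilon=10^{-6}$ is about $-4.75\sqrt{V(\bar P)}$.

## VII. Conclusion

When the codeword energy is required to concentrate at the scale $\sqrt n$, the second order rate with CSIT and CSIR is given by the coupling problem (4). Causality costs nothing at this order. The fading term in the dispersion is the price of a Gaussian or lighter tail for the energy, and it vanishes under a variance constraint.

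## Appendix A
### Lower bound

Fix $r<r^*(\epsilon)$ and let $\pi$ be the step function of Lemma 2 in Appendix E. Put $M=\lceil\exp(n\mathbf C+r\sqrt n)\rceil$, $B_2=\lceil B^{2/3}\rceil$ and $B_1=B-B_2-1$. Give each message an independent codeword $\xi=(\xi_1,\dots,\xi_{B-1})$ of i.i.d. $\mathcal N(0,I)$ blocks.

*Planned inputs.* In the first phase, $b\le B_1$, let $X_b^\circ=\sqrt{p_b}\,\xi_b$. In both phases, let $N_b^\circ$ denote $N_b$ computed with $X_b^\circ$. After the first phase the encoder forms
$$\Theta^{(n)}=\frac1{\sqrt n}\sum_{b\le B_1}F_b\quad\text{or}\quad\Theta^{(n)}=\frac1{\sqrt n}\sum_{b\le B_1}(F_b+N_b^\circ),$$
without and with feedback respectively. In the latter case it knows the past noise. It sets the target energy $E^*=n\bar P+2\lambda\sqrt n\,\pi(\Theta^{(n)})$. Let $\kappa$ be the solution of
$$\sum_{b\le B_1}\|X_b^\circ\|^2+(1+\kappa)B_2n_c\bar P=E^*-n^{2/5},$$
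clipped to $[-\frac12,\frac12]$. In the second phase, $B_1<b<B$, let $\xi_b'=\sqrt{1+\kappa}\,\xi_b$ and $X_b^\circ=\sqrt{p_b}\,\xi_b'$.

The planned energy of the first phase is $B_1n_c\bar P+O_P(\sqrt n)$. Hence $\kappa=O_P(n^{-1/6})$, and
$$\sum_{b<B}\|X_b^\circ\|^2=E^*-n^{2/5}+O_P(n^{1/3}).\tag{6}$$

*Actual inputs.* The encoder sends the planned blocks, but replaces by zero any block that would take the spent energy above a cap. The cap is $n\bar P+2\lambda\sqrt n\min\pi$ in the first phase and $E^*$ in the second. In block $B$ it sends a vector that brings the total to exactly $E^*$. Thus $U_n=\pi(\Theta^{(n)})$ for every realization. Since $B_2/\sqrt n\to\infty$ and (6) holds, the probability that any block is replaced tends to zero.

*The constraints.* The pairs $(F_b,N_b^\circ)$, $b\le B_1$, are i.i.d. and centered. Their components are uncorrelated, with variances $n_cV_F$ and $n_cV_N$. By the central limit theorem,
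$$\Big(\Theta^{(n)},\ \frac1{\sqrt n}\sum_{b\le B_1}(F_b+N_b^\circ)\Big)\Rightarrow(\Theta_1,\ \Theta_1+\Theta_2).\tag{7}$$

Both $F_b$ and $N_b^\circ$ have mean zero given $\xi_b$. So two copies of $\Theta^{(n)}$, formed from the same codeword with independent gains and noises, converge jointly to independent copies of $\Theta_1$. For each value $u$ of $\pi$, the first two moments of $\mathbb P[\pi(\Theta^{(n)})=u\mid\xi]$ therefore converge to $\mathbb P[\pi(\Theta_1)=u]$ and its square.

It follows that, with probability tending to one, the law of $\pi(\Theta^{(n)})$ given $\xi$ lies in the neighbourhood of admissible laws supplied by Lemma 2. For any other codeword, the encoder instead sends a fixed vector of energy $n\bar P$. Now (2) holds for every message of every codebook.

*Decoding.* For each message the decoder computes the planned inputs, using $Y_b-H_bX_b^\circ$ in place of $Z_b$. From them it computes $\imath=\sum_{b<B}\imath_b$ and
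$$\log\Lambda=\sum_{B_1<b<B}\Big(\frac\kappa2\|\xi_b\|^2-\frac{n_c}2\log(1+\kappa)\Big).$$
It accepts the message if $\log\Lambda\le n^{2/5}$ and $\imath>\log M+2n^{2/5}$. It outputs the first accepted message.

The codeword of a wrong message is independent of $(\mathbf H,\mathbf Y)$. Given $(\mathbf H,\mathbf Y)$, its $\kappa$ is a function of its first $B_1$ blocks. So $(\xi_1,\dots,\xi_{B_1},\xi'_{B_1+1},\dots,\xi'_{B-1})$ has density $\Lambda$ with respect to the standard Gaussian law. Under that law $e^{\imath}$ has mean one. By Markov's inequality, the wrong message is accepted with probability at most $e^{-n^{2/5}}/M$.

For the true message, the decoder recovers the encoder's plan with probability tending to one. Then
$$\log\Lambda=O(B_2\kappa^2)+\kappa\,O_P(\sqrt{B_2})=O_P(n^{1/3}).$$
The second phase contributes $O_P(\sqrt{B_2})$ to $\sum(F_b+N_b^\circ)$. By (1), (6) and (7),
$$\frac{\imath-n\mathbf C}{\sqrt n}\Rightarrow\Theta_1+\Theta_2+\pi(\Theta_1).$$
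The limit has no atoms, since $\pi$ takes finitely many values. The error probability averaged over codebooks thus has limit superior at most $\mathbb P[\Theta_1+\Theta_2+\pi(\Theta_1)<r]<\epsilon$. For all large $n$, some codebook has error probability at most $\epsilon$. Letting $r\uparrow r^*(\epsilon)$ completes the proof. ∎

## Appendix B
### Upper bound

Suppose that, along a subsequence, there are admissible codes with $\log M\ge n\mathbf C+r\sqrt n$ and error probabilities $\epsilon_n$. We show that $\liminf\epsilon_n\ge e(r-2\delta)$ for every $\delta>0$. For $r>r^*(\epsilon)$ and small $\delta$ this exceeds $\epsilon$, which proves the theorem.

Put $F=n^{-1/2}\sum_bF_b$ and $N=n^{-1/2}\sum_bN_b$. Let $w_b=H_b^2/(1+G_b)^2\le1/\lambda$ and $\omega=\mathbb E[w_1p_1]$. The encoder influences the variance of $N$ through $\sum w_b\|X_b\|^2$. We first show that, when $U_n$ is bounded above, correct decoding essentially forces the event
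$$A_n=\Big\{\sum_b\|X_b\|^2\le2n\bar P,\quad\Big|\sum_bw_b\|X_b\|^2-n\omega\Big|\le n^{4/5}\Big\}.$$

Let $c_b=1/(1+G_b)$. For $t\in\{0,\pm n^{-1/4}\}$, let $Q_t$ be the law under which, given $\mathbf H$, the $Y_b$ are independent $\mathcal N\big(0,\frac{1+G_b}{1+tc_b}I\big)$. Let $i_t$ be the log ratio of the output density given $(S,\mathbf H)$ to the density of $Q_t$. For fixed $\mathbf H$ the decoding regions are disjoint, so their $Q_t$ probabilities sum to at most one. With or without feedback, it follows that
$$\mathbb P[\text{correct},\ i_t\le\log M-\log n]\le1/n.\tag{8}$$
By (1),
$$i_0\le n\mathbf C+\sqrt n\,(F+N+U_n).\tag{9}$$
Using $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$,
$$i_t-i_0=\sum_b\Big(\frac{tc_b^2}2\|Y_b\|^2-\frac{n_c}2\log(1+tc_b)\Big)\le\frac t2(\Delta+R)+\frac{nt^2}2,\tag{10}$$
where
$$\Delta=\sum_bw_b\big(\|X_b\|^2-n_cp_b\big),\qquad R=\sum_bc_b^2\big(2H_b\langle X_b,Z_b\rangle+\|Z_b\|^2-n_c\big).$$

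Fix $K$. For large $n$, on $\{U_n\le K\}$ the input coincides with the input that is set to zero just before its energy would exceed $2n\bar P$. For the latter input, $\sqrt nN$ and $R$ are sums of martingale differences over the channel uses, given $(S,\mathbf H)$, with variance $O(n)$. Also $\sqrt nF$ and $n_c\sum w_bp_b-n\omega$ are centered with variance $O(n)$. Outside an event of probability $o(1)$, all four therefore have absolute value at most $\sqrt n\log n$ on $\{U_n\le K\}$.

Now apply (8)–(10), choosing the sign of $t\ne0$ opposite to that of $\Delta$. Outside an event of probability $o(1)$, correct decoding and $U_n\le K$ imply $|\Delta|=O(n^{3/4}\log n)$, and hence $A_n$. By (8) with $t=0$ and (9), they also imply $F+N+U_n\ge r-\delta/2$.

Let $\tilde N$ be the variable of Lemma 3 in Appendix F. We obtain
$$\begin{aligned}\epsilon_n&\ge\mathbb P[U_n\le K,\ F+\tilde N+U_n<r-\delta]-o(1)\\&\ge\mathbb P[F+\tilde N+U_n<r-\delta]-\mathbb P[F+\tilde N<r-K]-o(1).\end{aligned}$$
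The variable $F$ is a function of $\mathbf H$ and converges in law to $\mathcal N(0,V_F)$. So Lemma 3 gives $F+\tilde N\Rightarrow\mathcal N(0,V_F+V_N)$. Letting $K\to\infty$,
$$\liminf\epsilon_n\ge\liminf\mathbb P[F+\tilde N+U_n<r-\delta].\tag{11}$$

With feedback, a randomized quantile transform of $F+\tilde N$ gives, for each $n$, a variable $\Theta_1\sim\mathcal N(0,V_1)$ with $F+\tilde N-\Theta_1=o_P(1)$. Since $U_n$ is admissible, $(\Theta_1,U_n)$ is feasible in (4). The right side of (11) is thus at least $e(r-2\delta)$.

Without feedback, $U_n$ is a function of $(S,\mathbf H)$. By Lemma 3, the probability in (11) equals
$$\mathbb E\Big[\Phi\Big(\frac{r-\delta-F-U_n}{\sqrt{V_N}}\Big)\Big]+o(1).$$
Applying the quantile transform to $F$ alone shows that this is at least $e(r-2\delta)-o(1)$. ∎

## Appendix C
### Dispersion

Write $\Theta_j=-\sigma_jT_j$, where $\sigma_j=\sqrt{V_j}$, the $T_j$ are standard normal and $T_2$ is independent of $(T_1,U)$. Put $d(t)=\sqrt{(\sigma_1-t)^2+\sigma_2^2}$.

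*Lower bound on $r^*$.* If $s=0$, take $U=0$. Otherwise fix $0<t<\min(s,\sigma_1)$, and let $D=(tT_1-K)^+$ and $U=D-\mathbb E[D]$. Under **SG**$(s)$, this $U$ is admissible for every $K\ge0$. In the other case $\mathbb E[f(t|T_1|)]<\infty$. By dominated convergence and continuity,
$$\mathbb E[f(U)]\le\mathbb E[f(D)]+f(-\mathbb E[D])\to0\quad(K\to\infty),$$
so $U$ is admissible for some fixed $K$. Since $D\ge tT_1-K$, we have
$$r^*(\epsilon)\ge d(t)\,\Phi^{-1}(\epsilon)-K-\mathbb E[D].$$
Divide by $\ell$, let $\epsilon\to0$, and then let $t\uparrow\min(s,\sigma_1)$.

*Upper bound on $r^*$.* Fix $\eta\in(0,1)$. Suppose first that $s<\sigma_1$, and fix $t\in(s,\sigma_1)$. The tail constraint, or Markov's inequality for $f(U)$, gives $\mathbb P[U>tz]=o(\bar\Phi(z))$ as $z\to\infty$, uniformly over admissible $U$. Considering the event $\{T_1>z,\ U\le tz,\ T_2>y\}$, we get, for large $z$ and all $y\ge0$,
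$$e\big(-(\sigma_1-t)z-\sigma_2y\big)\ge\tfrac12\bar\Phi(z)\bar\Phi(y).$$
Take $(z,y)=(1-\eta)\ell\,(\sigma_1-t,\sigma_2)/d(t)$. The right side is $\epsilon^{(1-\eta)^2+o(1)}$, which exceeds $\epsilon$ for small $\epsilon$. Hence $r^*(\epsilon)\le-(1-\eta)\ell\,d(t)$. Let $t\downarrow s$ and $\eta\downarrow0$.

Suppose next that $s\ge\sigma_1$. By (3), there is $K$ with $\mathbb P[\Theta_1+U<K]\ge\frac12$ for all feasible pairs. Then $e(K-\sigma_2y)\ge\frac12\bar\Phi(y)$. Taking $y=(1-\eta)\ell$ gives $r^*(\epsilon)\le K-(1-\eta)\ell\sigma_2$ for small $\epsilon$. ∎

## Appendix D
### The variance constraint

*Part (a).* The function $a\mapsto\mathbb V[D_a]$ vanishes at $q$ and tends to infinity. For $a>q$ its derivative is $2\mathbb E[D_a](1-\mathbb P[q\le\Theta_1\le a])>0$. So $a$ exists and is unique.

Put $c=\mathbb E[D_a]$ and $r=a-c$. The variable $D_a-c$ is admissible, and $\Theta_1+D_a-c<r$ exactly when $\Theta_1<q$. This has probability $\epsilon$. For each value of $\Theta_1$, the choice $y=D_a$ minimizes
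$$\mathbf 1\{\Theta_1+y<a\}+\frac{y^2}{(a-q)^2}.$$
Every admissible $U$ has $\mathbb E[(U+c)^2]\le v+c^2=\mathbb E[D_a^2]$. Comparing $y=U+c$ with $y=D_a$ and taking expectations gives $\mathbb P[\Theta_1+U<r]\ge\epsilon$. Thus $e(r)=\epsilon$, and Lemma 1 gives $r^*(\epsilon)=r$.

*Part (b).* The joint laws of $(\Theta_1,U)$ with the prescribed first marginal and $\mathbb E[U^2]<\infty$ form a convex set. The objective and both constraints are affine on it, and $U=-\sqrt v/2$ is strictly feasible. Under this Slater condition there is no duality gap and the dual optimum is attained [20, Sec. 8.6]. Hence
$$e(r)=\max_{\mu,\beta\ge0}\ \inf\ \mathbb E\Big[\Phi\Big(\frac{r-\Theta_1-U}{\sqrt{V_N}}\Big)+\mu U+\beta(U^2-v)\Big].$$
For $\beta=0$ the infimum is $0$ or $-\infty$, whereas $e(r)>0$ by (3). So $\beta>0$. Substituting $\mu=2\beta c$ and $y=U+c$, and minimizing pointwise, gives the formula.

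The feasible laws are weakly compact, because $\mathbb E[U^2]\le v$ gives tightness and uniform integrability. The objective is weakly continuous, so an optimal $U$ exists. It satisfies $\mathbb E[(U+c)^2]\le v+c^2$, and the formula then forces $U+c$ to attain the pointwise minimum almost surely.

*Part (c).* We use the notation of Appendix C. For the lower bound, $U=0$ suffices if $\alpha\ge V_1/(V_1+V_2)$. Otherwise take $z=\sqrt\alpha\,\ell$, $D=\sigma_1(T_1-z)^+$ and $U=D-\mathbb E[D]$. For small $\epsilon$,
$$\mathbb E[D^2]\le V_1z^{-3}e^{-z^2/2}\le\epsilon^\alpha,$$
so $U$ is admissible. Moreover,
$$\Theta_1+\Theta_2+U=-\sigma_1\min(T_1,z)-\sigma_2T_2-\mathbb E[D].$$
The function $\sigma_1x+\sigma_2\sqrt{\ell^2-x^2}$ increases on $[0,z]$. On the disc $T_1^2+T_2^2\le\ell^2$, the last display is therefore at least $-\ell(\sigma_1\sqrt\alpha+\sigma_2\sqrt{1-\alpha})-\mathbb E[D]$. The disc has probability $1-\epsilon$, which gives the lower bound.

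For the upper bound, fix $0<\gamma'<\gamma$ and put $z=\sqrt{\gamma'}\,\ell$ and $y=\sqrt{1-\gamma}\,\ell$. Every admissible $U$ has $\mathbb P[U>1]\le\epsilon^\alpha=o(\bar\Phi(z))$. So, for small $\epsilon$,
$$e(1-\sigma_1z-\sigma_2y)\ge\tfrac12\bar\Phi(z)\bar\Phi(y)=\epsilon^{1-\gamma+\gamma'+o(1)}>\epsilon.$$
Letting $\gamma'\uparrow\gamma$ completes the proof. ∎

## Appendix E

**Lemma 1.** *If $e(r)\ge\epsilon>0$ and $r'>r$, then $e(r')>\epsilon$. Consequently $e(r)<\epsilon$ for every $r<r^*(\epsilon)$.*

*Proof.* Shrinking the negative part of $U$ until $\mathbb E[U]=0$ preserves admissibility and does not increase the probability in (4). So we may restrict to centered $U$. By (3), these form a tight family.

If $V_2>0$, tightness bounds $\mathbb P[r\le\Theta_1+\Theta_2+U<r']$ below by a positive constant, and the claim follows.

If $V_2=0$, we use Makarov's formula [18] for a fixed law of $U$:
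$$\inf_{\text{couplings}}\mathbb P[\Theta_1+U<r]=\sup_x\big\{\mathbb P[\Theta_1<r-x]-\mathbb P[U\ge x]\big\}.$$
The inequality "$\ge$" is immediate. For the reverse, call the supremum $\tau$, and replace $r-\Theta_1$ by $-\infty$ when $\Theta_1$ is below its $\tau$-quantile. The result is stochastically dominated by $U$, so it can be coupled below $U$.

Since $e(r)\ge\epsilon$, the supremum is at least $\epsilon$ for every admissible law. Any $x$ at which the expression in braces exceeds $\epsilon/2$ has $\mathbb P[\Theta_1<r-x]>\epsilon/2$ and $\mathbb P[U<x]>\epsilon/2$. By tightness, such $x$ lie in a fixed compact interval. On that interval, replacing $r$ by $r'$ increases the expression by at least a positive constant. ∎

**Lemma 2.** *Let $r<r^*(\epsilon)$. There is a step function $\pi$ with finitely many steps such that*

*(i) $\mathbb P[\Theta_1+\Theta_2+\pi(\Theta_1)<r]<\epsilon$;*

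*(ii) all laws on the range of $\pi$ in some neighbourhood of the law of $\pi(\Theta_1)$ are admissible.*

*Proof.* By Lemma 1, there are $\delta,\eta>0$ and a feasible pair with $\mathbb P[\Theta_1+\Theta_2+U<r+2\delta]<\epsilon-3\eta$. If $U\le0$ almost surely, take $\pi=0$.

Otherwise, multiply $U^+$ by a factor slightly below one, which makes the mean negative. Then round toward zero to a finite grid containing $0$. For a factor close to one and a fine, wide grid, the result $U'$ has $\mathbb E[U']<0$ and $\mathbb P[U'<U-\delta]\le\eta$. It lies between $0$ and $U$, so it is admissible.

Obtain $U''$ by replacing $U'$ with $0$, independently, with probability $\eta$. Consider any law on the support of $U''$ that is close enough to the law of $U''$. It has negative mean and gives each nonzero point less mass than $U'$ does. It is therefore admissible.

Divide $\mathbb R$ into two rays of total $\Theta_1$-probability at most $\eta$ and finitely many intervals of length at most $\delta$. Subdivide each piece $I$ into intervals $I_u$ with
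$$\mathbb P[\Theta_1\in I_u]=\mathbb P[\Theta_1\in I,\ U''=u],$$
omitting those of probability zero. Put $\pi=u$ on $I_u$. Then $\pi(\Theta_1)$ has the law of $U''$, which gives (ii).

On the event $\{\Theta_1\in I,\ U''=u\}$, draw $\Theta_1'$ from $\mathcal N(0,V_1)$ conditioned on $I_u$. Then $\Theta_1'\sim\mathcal N(0,V_1)$ and $\pi(\Theta_1')=U''$. Off the rays, $|\Theta_1'-\Theta_1|\le\delta$. Hence $\Theta_1'+\pi(\Theta_1')\ge\Theta_1+U-2\delta$ except with probability at most $3\eta$, which gives (i). ∎

## Appendix F

**Lemma 3.** *Consider any sequence of encoders, possibly with non-causal CSIT and feedback, and use the notation of Appendix B. On an extended probability space there are variables $\tilde N$ such that, in probability,*
$$(\tilde N-N)\mathbf 1_{A_n}\to0\quad\text{and}\quad\sup_x\Big|\mathbb P[\tilde N\le x\mid S,\mathbf H]-\Phi\big(x/\sqrt{V_N}\big)\Big|\to0.$$

*Proof.* Put $W=n\omega+n^{4/5}$. Find the first channel use, if any, at which the cumulative energy exceeds $2n\bar P$ or the cumulative energy weighted by the $w_b$ exceeds $W$. Let $\tilde X$ equal the input before that use and zero from it onward. Each symbol of $\tilde X$ is determined by $S$, $\mathbf H$ and the earlier noise. Let $\tilde N_b$ be $N_b$ computed with $\tilde X_b$. With an independent $Z_0\sim\mathcal N(0,1)$, define
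$$\sqrt n\,\tilde N=\sum_b\tilde N_b+Z_0\Big(W-\sum_bw_b\|\tilde X_b\|^2\Big)^{1/2}.$$
On $A_n$ we have $\tilde X=X$, and the last bracket is at most $2n^{4/5}$. This proves the first assertion.

Consider one channel use in block $b$ with input $x$, and write $L=\mathcal L(G_b)$. For $|t|\le\frac12$, its contribution to $\tilde N_b$ has conditional log moment generating function
$$\frac{tL-\log(1+tL)}2+\frac{t^2w_bx^2}{2(1+tL)}=\frac{t^2}2\Big(w_bx^2+\frac{L^2}2\Big)+O\big(|t|^3(1+x^2)\big).$$
Add these over all channel uses and include the term from $Z_0$. For every realization the total is
$$\frac{t^2}2\Big(W+\frac{n_c}2\sum_b\mathcal L(G_b)^2\Big)+O(n|t|^3),$$
with a deterministic implied constant. The exponential of $t\sqrt n\,\tilde N$ minus this total has mean one given $(S,\mathbf H)$. Taking $t=\theta/\sqrt n$, for each fixed $\theta\in\mathbb R$ we get
$$\log\mathbb E\big[e^{\theta\tilde N}\mid S,\mathbf H\big]=\frac{\theta^2}2\Big(\omega+\frac1{2B}\sum_b\mathcal L(G_b)^2\Big)+O(n^{-1/5}).$$

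With probability tending to one, $B^{-1}\sum\mathcal L(G_b)^2$ is within $n^{-1/4}$ of its mean. Also $\omega+\frac12\mathbb E[\mathcal L(G)^2]=V_N$. Along any sequence of values of $(S,\mathbf H)$ in this event, the conditional moment generating functions therefore converge to that of $\mathcal N(0,V_N)$. This implies convergence in law [19]. The convergence is uniform in $x$ because the limiting cdf is continuous. Since the sequence was arbitrary, the second assertion follows. ∎
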